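# Optimal Download Times in a Flash Crowd when the File Is Split into Chunks

Claude

*Autonomous unpublished manuscript*

## Abstract

A file made of $K$ chunks is initially held by one server and is wanted by $N$ peers, which wake up at independent exponential times with parameter $\rho$. Until it has the whole file, an active peer has exactly one request, which it cannot withdraw, in the FIFO queue of a holder of a chunk that it lacks. Transfers take exponential times with mean $1/K$. We study the best performance of any routing policy when $K\to\infty$ and $K\le N/\log^3N$. To first order, at most a fraction $N^{-\rho/K}$ of the peers get the file in bounded time, the average download time is at least $1+\Xi\rho^2N/K^3$, and the largest is at least $1+M\rho N/K^2$. Here $\Xi$ and $M$ are explicit functionals of a Yule process. If also $K\ge c\log N$ for some $c>0$, a centralized policy comes arbitrarily close to all three bounds at once, with probability arbitrarily close to one, except for an additive constant in the third. The number of chunks needed for bounded download times therefore has three different thresholds: $\log N$ for a typical peer, $N^{1/3}$ for the average, and $N^{1/2}$ for the slowest peer.

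## 1. Introduction

The subject of this paper is the time needed to distribute a popular file to a flash crowd when the peers have to queue at one another. Simatos, Robert and Guillemin [10] introduced a queueing model of this situation. In it, $N$ peers wake up at random times and join the queue of a peer holding the file, and each of them opens a new queue once it has been served. They analyzed an urn approximation of the initial congestion for a file in one piece, and left the case of a file split into chunks as a much harder open problem.

We treat that case and ask how many chunks are needed. Transfer times are exponential, with mean $1$ for the whole file. Peers wake up at rate $\rho$ and have one irrevocable request at a time. For a number $K$ of chunks between $c\log N$ and $N/\log^3N$, the optimum over all routing policies, centralized ones included, is to first order as follows.

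| Criterion | Optimal value | Threshold for $K$ |
|---|---|---|
| Fraction of peers served in bounded time | $N^{-\rho/K}$ | $\log N$ |
| Average download time | $1+\Xi\rho^2N/K^3$ | $N^{1/3}$ |
| Largest download time | $M\rho N/K^2+O(1)$ | $N^{1/2}$ |

The laws of the random variables $\Xi$ and $M$ depend on no parameter. Theorems 1 and 2 give the precise statements.

The system is a queueing network with a growing number of servers, whose possible contents are the subsets of the $K$ chunks. The lower bounds come from the first request of each peer. The difficulty is to show that the other $K-1$ requests cost almost no waiting. A peer is never allowed to pause, so peers that run out of common chunks are forced into the queues of the few holders of rare ones. For example, if all peers take the chunks in the same order, then every download time is at least of order $N/K$, whichever servers are chosen (Proposition 7).

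Earlier work suggests a single threshold, at $K\approx\log N$. Yang and de Veciana [11] described the growth of capacity, and its acceleration by chunks, with branching processes. Mundinger, Weber and Weiss [7] proved that the optimal completion time is $1+\lfloor\log_2N\rfloor/K$ when transfers are deterministic and all peers wait for a scheduler from time $0$. Sanghavi, Hajek and Massoulié [9] analyzed randomized protocols in slotted time, in which requests do not accumulate in queues. Carbunaru et al. [3] built a model of flash crowds from measurements. Hajek and Zhu [5] and Leskelä, Robert and Simatos [6] studied the stability of systems with chunks under a stationary flow of arrivals. For the model of [10], Robert and Simatos [8] completed the analysis of the urn problem. We know of no earlier result on that model with chunks.

Section 2 defines the model and compares it with a Yule process. The lower bounds are proved in Section 3. Section 4 constructs and analyzes the policy. Section 5 discusses the role of the queues and of the order of the chunks, and Section 6 lists what remains open.

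## 2. Model description

### 2.1 Problem formulation

One server, the *seed*, holds all $K$ chunks. Peer $p\in\{1,\dots,N\}$ wakes up at time $a_p$, where the $a_p$ are independent and exponential with parameter $\rho$. A *server* is the seed or a peer holding at least one chunk. A *newcomer* is an active peer without any chunk.

A peer issues a request when it wakes up, and again after each download until its file is complete. The request names a chunk that the peer lacks and is placed at a server holding that chunk. It cannot be withdrawn. Each server works through its requests in FIFO order and is idle only when it has none. Transfer times are independent and exponential with mean $1/K$. Servers never leave. For $K=1$ this is the queueing system of [10].

A *policy* chooses the server and the chunk for each request. It may use $N$, $K$, $\rho$, the whole past of the system, and independent coin tosses. Let $D_p$ be the time from $a_p$ until $p$ has the file, and put
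$$\overline D=\frac1N\sum_pD_p,\qquad D_{\max}=\max_pD_p .$$
The parameter $\rho$ is fixed, $N\to\infty$, and we assume throughout that
$$K\to\infty,\qquad K\le N/\log^3N. \tag{H}$$
"With high probability" means with probability tending to $1$.

**Change of time unit.** From now on, all times except the $D_p$ are multiplied by $K$. A transfer then has mean $1$, and the download of peer $p$ lasts $KD_p$. The number $A(t)$ of peers awake at time $t$ has mean $N(1-e^{-\rho t/K})\le\Lambda t$, where
$$\Lambda=\rho N/K .$$
By (H), and because $NK+\Lambda^2\ge\min(1,\rho^2)N^{4/3}$,
$$\log^2N=o(\Lambda),\qquad N\log N+K^2=o(NK+\Lambda^2). \tag{1}$$

### 2.2 A Yule Process

Label the seed by the empty word. Give the label $uk$ to the peer, if there is one, whose first chunk is the $k$-th upload of server $u$. Let $\sigma_{u,k}$ be the duration of that upload. The $\sigma_{u,k}$ are i.i.d. exponential variables with mean $1$, defined for all words $u$ and all $k\ge1$. Set
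$$\theta_\emptyset=0,\qquad \theta_{uk}=\theta_u+\sigma_{u,1}+\dots+\sigma_{u,k}.$$
Let $Z_v(t)$ be the number of words $u$ with prefix $v$ such that $\theta_u-\theta_v\le t$, and write $Z=Z_\emptyset$.

Each $Z_v$ is a Yule process with rate $1$. Thus $Z_v(t)$ is geometric with mean $e^t$, and $e^{-t}Z_v(t)$ converges almost surely to a finite positive limit [1]. The jump times of $Z$ are
$$T_j=\sum_{k=1}^jE_k/k,\qquad T_0=0,$$
where the $E_k$ are i.i.d. exponential with mean $1$. This is the sequence used in [10], and $T_j-\log j$ converges almost surely.

**Definition 1.** For $x>0$, let
$$\Phi(x)=\sup_{j\ge0}\,(T_j-jx),\qquad M=\sup_{j\ge1}\frac{T_j}{j},\qquad \Xi=\int_0^\infty\Phi(x)\,dx .$$

The function $\Phi$ vanishes on $[M,\infty)$ and is $O(\log(1/x))$ near $0$, so $M$ and $\Xi$ are finite. Moreover $M\ge T_1$ and $\Xi\ge T_1^2/2$.

Let $n(t)$ be the number of servers at time $t$, and let $S_j$ be the time at which it goes from $j$ to $j+1$.

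**Proposition 1.** *The following hold under any policy.*

*(a) $n(t)\le Z(t)$ for all $t$. Hence $S_j\ge T_j$.*

*(b) Let server $v$ be created at time $\tau$. Suppose that during $[\tau,t]$ it and its descendants upload only to newcomers, and that the total time during which at least one of them is idle is at most $d$. Then every word $u$ with prefix $v$ and $\theta_u-\theta_v\le t-\tau-d$ is the label of a server at time $t$.*

*Proof.* By induction on the length of $u$, server $u$ cannot exist before time $\theta_u$. This gives (a). For (b), follow the line of descent from $v$ to $u$. Until $u$ is created, the last existing server on this line is either idle or performing one of the uploads whose durations add up to $\theta_u-\theta_v$. ∎

### 2.3 Basic Estimates

A policy does not know a transfer time before it is used. The law of the system is therefore unchanged if i.i.d. durations are attached to the servers in order of creation, or to the downloading peers. In particular, let $\xi_{p,k}$ be the duration of the $k$-th transfer to $p$. These variables are i.i.d. and independent of the wake-up times and of the coins.

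**Proposition 2.** *For $\delta\in(0,1/2)$ there is a constant $C$ such that each of the following holds with high probability.*

*(a) For all $l$, any $l$ consecutive uploads of a server, and any $l$ consecutive transfers to a peer, have a total duration within $\delta l+C\log N$ of $l$.*

*(b) Select each peer or not by a given rule based on its wake-up time and its own coins. In every time interval, the number of selected peers that wake up differs from its mean $\mu$ by at most $\delta\mu+C\log N$.*

*(c) A given counting process $\nu$ with continuous compensator $\mu$ satisfies $\mu(t)/2-\log N\le\nu(t)\le2\mu(t)+\log N$ for all $t$.*

*Proof.* By Chernoff's bound, a binomial variable or a sum of unit exponentials with mean $\mu$ deviates from $\mu$ by more than $\delta\mu+y$ with probability at most $2e^{-\gamma y}$, where $\gamma=\gamma(\delta)>0$. Part (a) involves polynomially many sums. So does part (b), once the time axis is cut into at most $N$ pieces of mean at most $1$. A union bound proves both.

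For (c), the processes $\exp(\pm\nu-(e^{\pm1}-1)\mu)$ are nonnegative supermartingales starting at $1$. Each of them ever exceeds $N$ with probability at most $1/N$. ∎

## 3. Lower Bounds

A rough computation explains the three thresholds. About $\Lambda/j$ peers wake up while there are $j$ servers, so the $j$-th server receives a queue of order $\Lambda/j$. The longest wait is then of order $\Lambda$, and the sum of all waits is of order $\sum_j(\Lambda/j)^2$. In the original time unit, these give $N/K^2$ for the maximum and $N/K^3$ for the average. The congestion lasts until about time $\log N$, when only a fraction $N^{-\rho/K}$ of the peers are still asleep.

**Theorem 1.** *Assume (H), and choose any policy for each $N$. For every $\eta>0$ and every sequence $x_N=N^{o(1)}$, with high probability,*
$$\frac1N\#\{p:D_p\le x_N\}\le N^{-\rho/K}+\eta,$$
$$\overline D\ge(1-\eta)\Big(1+\Xi\,\frac{\rho^2N}{K^3}\Big),\qquad D_{\max}\ge(1-\eta)\Big(1+M\,\frac{\rho N}{K^2}\Big).$$

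*Proof.* Let $W_p$ be the time from $a_p$ until $p$ gets its first chunk. We work on the event of Proposition 2(a). For all $p$,
$$KD_p\ge W_p+(1-\delta)(K-1)-C\log N. \tag{2}$$
The peers awake at time $t$ have placed their first requests at no more than $Z(t)$ servers. Those with $W_p\le w$ have been served there by time $t+w$. Hence, for all $t,w\ge0$,
$$\#\{p:W_p>w\}\ge A(t)-Z(t)\,\frac{t+w+C\log N}{1-\delta}. \tag{3}$$

Fix $J$. For $1\le j\le J$, let $t\uparrow T_j$ in (3) and take $w=(1-\delta)x\Lambda$. By (H), $A(T_j)/\Lambda\to T_j$ in probability. Therefore
$$\#\{p:W_p>(1-\delta)x\Lambda\}\ge\Lambda\Big(\max_{0\le j\le J}(T_j-jx)-o_P(1)\Big),$$
with an error term that does not depend on $x$. The maximum is positive for $x<\max_{1\le j\le J}T_j/j$, and it increases to $\Phi(x)$ as $J\to\infty$. Integrating over $x\in(0,M)$ for the second bound below, we obtain
$$\max_pW_p\ge(1-\delta)\Lambda\,(M-o_P(1)),\qquad \sum_pW_p\ge(1-\delta)\Lambda^2\,(\Xi-o_P(1)).$$
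Now $\Lambda/K=\rho N/K^2$ and $\Lambda^2/(NK)=\rho^2N/K^3$. Since $M$ and $\Xi$ are positive and $\delta$ is arbitrary, (1) and (2) give the last two claims.

For the first claim we may pass to a subsequence along which $K/\log N$ has a limit. There is nothing to prove if the limit is infinite. Otherwise take $w=Kx_N=N^{o(1)}$ and $t=(1-\gamma)\log N$ in (3), with $0<\gamma<1$. Since $\mathbb EZ(t)=N^{1-\gamma}$, the subtracted term is $o_P(N)$. Thus
$$\frac1N\#\{p:D_p\le x_N\}\le N^{-(1-\gamma)\rho/K}+o_P(1).$$
Finally, $\sup_{0\le y\le1}(y^{1-\gamma}-y)\to0$ as $\gamma\to0$. ∎

## 4. An Asymptotically Optimal Policy

### 4.1 Description

Most of the peers that wake up after the congestion will download the whole file from a single earlier peer, without ever waiting. They form chains. The first peer of each chain must be fed while the seed is still releasing the chunks. For this purpose the early peers, and a small fraction of the later ones, replicate one chunk each. Their second requests are placed behind long queues of newcomers, which hold them until the first peers in the chains have the file.

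Chains are a classical distribution scheme [2], and the idea of making a peer forward one designated part of the file is used in [4, 7]. The work here is to start these structures without letting any peer pause, and without adding to the first-order cost found in Section 3.

Fix a small $\varepsilon>0$ and set
$$s=\lceil\varepsilon^3\Lambda\rceil,\qquad b=\lceil\varepsilon^5\Lambda\rceil,\qquad t_*=\log N+4K,\qquad L=\lceil10\,t_*\rceil .$$

**Roles.** A peer that wakes up at time $\log N+xK$, where $x$ may be negative, becomes

- a *head*, with probability $\varepsilon^6$, if $\varepsilon^2\le x\le2\varepsilon^2$;
- a *follower*, with probability $1-\varepsilon^2$, if $x>3\varepsilon^2$;
- a *builder* in all other cases. A builder also draws a *type* uniformly from $\{1,2,3\}$.

**Builders before time $t_*$.** The $j$-th builder whose first request goes to the seed asks for chunk $j$ if $j\le K$, and for chunk $1$ otherwise. A first request to another server asks for the first chunk which that server received. *Class $j$* consists of the builders that have received $j$ as their first chunk.

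The first $s$ servers, including the seed, are the *founders*. The last of them is created at time $t_1=S_{s-1}$. The *relays* of a class are its first $b$ members that are not founders. A class is *open* until it has $b$ relays, and *closed* afterwards.

- **R1.** Until time $t_1$, a newcomer joins a server with the fewest newcomers in its queue, counting the one in service.
- **R2.** The next $L$ builders join the seed. Let $t_2$ be the wake-up time of the last of them.
- **R3.** After $t_2$, builders of type $i\in\{1,2\}$ are sent to the founders of class $i$ in cyclic order, in batches of $L$. A founder is *blocked* once it has received a full batch. A builder of type 3 joins an idle member of an open class if there is one, and is otherwise routed as if it had type 1.
- **R4.** The second request of a builder asks for chunk $i$, where $i=2$ if the builder is in class 1 and $i=1$ otherwise. It goes to a blocked founder of class $i$ that has received the fewest second requests. If there is no blocked founder of class $i$, it goes to the seed. Any further request before $t_*$ goes to the seed.

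**Heads and followers.** These peers ask for the chunks in the order $1,\dots,K$. Number the heads, and separately the followers, by wake-up time. Let $h$ be the number of heads.

- **R5.** A head takes chunk $j$ from an idle relay of class $j$, provided that this class is closed.
- **R6.** Follower $r$ takes every chunk from its *source*. The source is head $r$ if $r\le h$, and follower $r-h$ otherwise.

If the prescribed request is impossible, the peer *fails* and these two rules no longer apply to it. Its remaining requests before $t_*$ go to the seed. Let $F$ be the total number of peers that fail.

**After time $t_*$.** The *donors* are the sources of the followers that have finished by time $t_*$ without failing. They hold the whole file.

- **R7.** At time $t_*$ the $N$ peers are shared as evenly as possible among the donors. Every later request of a builder or of a failed peer goes to its donor.

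A request not covered by these rules goes to the seed, and an unspecified chunk is the lowest missing one. This defines the policy $\Pi_\varepsilon$.

### 4.2 Asymptotic Analysis

Assume that $K\ge c\log N$ for a constant $c>0$, and fix $\delta\in(0,1/2)$. The letter $C$ denotes constants that may depend on $\rho$, $c$ and $\delta$, **but not on $\varepsilon$ or $N$**. The symbols $O$ and $o$ refer to $N\to\infty$ with $\varepsilon$ fixed.

By Section 2.2 there is an event $\Omega$ of probability at least $1-\delta$ on which
$$T_1\ge\frac1C,\qquad M\le C,\qquad \lim_{t\to\infty}\frac{Z_i(t-1-\theta_i)}{Z(t)}\ge\frac1C\quad\text{for the words }i=1,2. \tag{4}$$
Propositions 3 to 6, and the assertions in their proofs, hold for all sufficiently small $\varepsilon$, on $\Omega$, outside an event of probability $o(1)$.

Two facts will be used repeatedly. First, $t_*\le CK$, so at least $N/C$ peers are still asleep at time $t_*$. Peers therefore wake up at a rate between $\Lambda/C$ and $\Lambda$ on $[0,t_*]$. Let $\mathcal I\subset[0,t_*]$ be a predictable set of times. Suppose that each peer waking up in $\mathcal I$ is selected with probability at least $\pi$, and let $\nu(t)$ count the selected ones up to time $t$. Proposition 2(c) gives
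$$|\mathcal I\cap[0,t]|\le C\,\frac{\nu(t)+\log N}{\pi\Lambda}. \tag{5}$$

Second, a Poisson variable with mean $t_*\ge\log N$ is at least $L$ with probability at most $N^{-2}$. So no server completes $L$ uploads by time $t_*$. Consequently, *a request placed at a blocked founder does not enter service before $t_*$*.

We begin with the congested period. For a peer $p$ routed by R1, let $q_p$ be the number of newcomers that it finds at its server.

**Proposition 3.** *We have $\log N-o(K)\le t_1<\log N$, and the total time before $t_1$ during which some server is idle is at most $1$. Each of the classes 1 and 2 contains at least $s/C$ founders. Moreover,*
$$\max_pq_p\le(1+\delta)\Lambda M+o(\Lambda),\qquad \sum_pq_p\le(1+\delta)^2\Lambda^2\,\Xi+o(\Lambda^2).$$

*Proof.* Up to time $\min(t_1,\log N)$, all active peers are builders and all requests other than first ones go to the seed. There they stand behind the $A(S_1)\ge A(T_1)\ge\Lambda/C$ newcomers that woke up before $S_1$. The seed completes at most $C\log N=o(\Lambda)$ uploads in this period. So all uploads go to newcomers, and a server without newcomers is idle.

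By R1, a peer that wakes up while some server is idle starts its download at once. At most $2n(t)$ uploads have started by time $t$. By (5), the time in $[0,t]$ during which some server is idle is
$$d(t)\le C\,(n(t)+\log N)/\Lambda\le C\varepsilon^3+o(1)\le1.$$
Proposition 1(b) gives $n(t)\ge Z(t-d(t))$. Since $s=o(N)$, we have $Z(\log N-1)>s$, and hence $t_1<\log N$. In the other direction,
$$t_1\ge T_{s-1}=\log N-\log K+O_P(1).$$
The same comparison yields
$$S_j\le T_j+C(j+\log N)/\Lambda,\qquad j<s. \tag{6}$$

For $i=1,2$, the server with label $i$ is in class $i$. Proposition 1(b), applied to the seed, shows that this class has at least $Z_i(t_1-1-\theta_i)$ members at time $t_1$. Since $Z(t_1)\ge s$, this number is at least $s/C$ by (4).

Now let $q\ge1$ be an integer. Consider the last peer with $q_p\ge q$, if there is one, and let $j$ be the number of servers when it wakes up. Each of these servers has already received at least $q$ newcomers. The first $q$ newcomers at a server find fewer than $q$ newcomers there. Thus
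$$\#\{p:q_p\ge q\}\le\max_{0\le j<s}\,(A(S_j)-jq).$$
Put $\Lambda'=(1+\delta)\Lambda$. By (6) and Proposition 2(b), $A(S_j)\le\Lambda'T_j+jq_0$ for all $j<s$, where $q_0=\lceil C\log N\rceil$. For $q>q_0$ we obtain
$$\#\{p:q_p\ge q\}\le\Lambda'\,\Phi\big((q-q_0)/\Lambda'\big).$$
The right side vanishes for $q\ge q_0+\Lambda'M$, which bounds the maximum. Since $\Phi$ is nonincreasing, the sum of the right side over $q>q_0$ is at most $\Lambda'^2\Xi$. The terms with $q\le q_0$ contribute at most $q_0A(\log N)=O(\Lambda\log^2N)$, which is $o(\Lambda^2)$ by (1). ∎

By Proposition 2(b),
$$t_2-t_1\le CK/\Lambda=o(K). \tag{7}$$
So $t_2$ precedes the wake-up times of all heads and followers. The founders complete uploads at total rate at most $s$. By Proposition 2(c), for all $t\ge t_1$,
$$\#\{\text{uploads completed by founders in }(t_1,t]\}\le2s(t-t_1)+\log N. \tag{8}$$

Next we bound the queues created by the other rules. For a founder $u$, let $R_u$ be the number of requests in its queue at time $t_*$, excluding those routed by R1.

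**Proposition 4.** *The seed satisfies $R_\emptyset\le s+CK+F$. Every other founder satisfies $R_u\le CK/\varepsilon$. Up to time $t_*$, a server that is not a founder holds at most one request.*

*Proof.* The last assertion follows from R3, R5 and R6.

For $t\le t_*$, let $H(t)$ be the number of builders that wake up in $(t_2,t]$, and let $H_i(t)$ count those of type $i$. Since $t_2\ge\log N-o(K)$, we have $H(t_*)\le C\varepsilon^2N$. Each of the classes 1 and 2 has at least $s/C$ founders. So the batches of R3 bring at most
$$L+C\varepsilon^2N/s\le CK/\varepsilon$$
requests to any founder. Apart from the batches, R3 sends a request only to an idle server.

Let $Y(t)$ be the number of second requests issued by builders in $(t_1,t]$. Each one follows an upload by a founder or an upload to a builder counted in $H(t)$. By (7) and (8),
$$Y(t)\le CK+2s(t-t_2)^++H(t).$$
In an interval of length $y$ inside $[0,t_*]$, the mean number of builders of type $i$ is at least $\varepsilon^2\Lambda y/C\ge sy$. It is also one third of the mean number of all builders. Proposition 2(b) therefore gives
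$$Y(t)\le C\,(H_i(t)+L),\qquad i=1,2. \tag{9}$$

Consider a second request for chunk $i$ at a time $t>t_1$, and let $g$ be the number of blocked founders of class $i$.

- If some founder of class $i$ is not blocked, then $H_i(t)<(g+1)L$, and (9) gives $Y(t)\le C(g+1)L$. The case $g=0$ shows that at most $CL$ second requests go to the seed after $t_1$. If $g\ge1$, the chosen founder has received at most $Y(t)/g\le CL$ second requests.
- If all founders of class $i$ are blocked, then $g\ge s/C$. The chosen founder has received at most $C(\varepsilon^2N+L)/g\le CK/\varepsilon$ second requests.

This proves the bound for the founders other than the seed.

A builder whose second request goes to a blocked founder issues no further request before $t_*$. So each request counted in $R_\emptyset$ belongs to one of the $L$ peers of R2, to one of at most $s+CL$ builders whose second request went to the seed, or to a failed peer. A peer has only one request at a time. ∎

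The next proposition shows that the chunks become widely available almost as fast as the seed can release them.

**Proposition 5.** *For every $j\le K$, class $j$ is closed by time $\log N+j+C\varepsilon^3K$.*

*Proof.* Let $v_j$ be the $j$-th newcomer served by the seed, and let $\tau_j$ be the time at which it receives chunk $j$. We first show that
$$\tau_j\le j+C\varepsilon^3K,\qquad j\le K. \tag{10}$$
By the law of large numbers,
$$\max_{l\le2K}|\sigma_{\emptyset,1}+\dots+\sigma_{\emptyset,l}-l|=o_P(K).$$

Suppose that $A(S_1)\ge K$. Then the seed serves $v_1,\dots,v_K$ without interruption from the first wake-up time, and (10) follows.

Suppose instead that $K>A(S_1)\ge\Lambda/C$. Then $K\ge\sqrt N/C$, so $t_2=o(K)$, and also $s\le C\varepsilon^3K$. Only founders upload before $t_2$. By (7) and (8), at most $C\varepsilon^3K$ uploads are completed by that time, so at most $C\varepsilon^3K$ requests other than first ones have been issued. By R2, $v_j$ has joined the seed by time $t_2$. It is thus among the first $j+C\varepsilon^3K$ customers of the seed, and the seed is not idle between $t_2$ and $\tau_j$. This proves (10).

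Let $\mathcal I$ be the set of times in $(t_2,t_*]$ at which some member of an open class is idle. Every builder of type 3 that wakes up in $\mathcal I$ starts a download from an open class. For a given class, at most $b$ such downloads finish by the time it closes, or by $t_*$ if it is still open then. The number still in progress at that time is at most $b$ plus the number of founders in the class. In total there are at most $2Kb+s$ such builders. Inequality (5) with $\pi=\varepsilon^2/3$ gives
$$|\mathcal I|\le C\,\frac{2Kb+s+\log N}{\varepsilon^2\Lambda}\le C\varepsilon^3K.$$
Put $d=1+(t_2-t_1)+|\mathcal I|$, so that $d\le C\varepsilon^3K$. This bounds the total time in $[0,t_*]$ during which some member of an open class is idle.

Before $t_*$, members of an open class upload only to builders that are newcomers. Indeed, heads use only closed classes, and second requests at blocked founders are not served. Suppose that class $j$ is still open at time $\tau_j+d+\log N+\varepsilon^3K$, which is less than $t_*$. By Proposition 1(b), it then has at least $Z_{v_j}(\log N+\varepsilon^3K)$ members.

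The label of $v_j$ is determined before any duration in its subtree is used, so $Z_{v_j}$ is a Yule process. Hence
$$\mathbb P\big(Z_{v_j}(\log N+\varepsilon^3K)\le N\text{ for some }j\le K\big)\le Ke^{-\varepsilon^3K}\to0 .$$
No class can have more than $N$ members. Together with (10), this proves the proposition. ∎

**Proposition 6.** *We have $F=o(\Lambda)$. All but $o(N)$ of the followers satisfy $D_p\le1+\varepsilon^9$, and there are at least $N/C$ donors.*

*Proof.* A head or follower never waits in a queue before it fails. Until then it receives chunk $k$ at time
$$e_{p,k}=a_p+\xi_{p,1}+\dots+\xi_{p,k}.$$
Call $p$ *regular* if $|e_{p,k}-a_p-k|\le\varepsilon^9K$ for all $k\le K$. By the maximal form of Chernoff's bound, $p$ is irregular with probability at most $2e^{-\gamma K}$, where $\gamma=\gamma(\varepsilon)>0$. By Markov's inequality, there are at most $Ne^{-\gamma K/2}=o(\Lambda)$ irregular peers.

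*Heads.* Once a class is closed, its relays receive requests only from heads. Two time units later, the number of its relays still uploading to a builder is dominated by a binomial variable with parameters $b$ and $e^{-2}$. Since $b/\log N\to\infty$, this number is less than $b/2$ for every class.

For $j\le K$ and an integer $k\le t_*$, count the heads for which $[e_{p,j-1},e_{p,j}]$ meets $[k,k+1]$. Given the durations, this requires $a_p$ to lie in an interval of length $1+\xi_{p,j}$. The count is therefore binomial with mean at most $2\varepsilon^6\Lambda\le b/4$. It is less than $b/2$ for all $j$ and $k$ simultaneously.

A regular head asks for chunk $j$ before $t_*$, and no earlier than
$$\log N+\varepsilon^2K+j-1-\varepsilon^9K.$$
By Proposition 5, class $j$ has by then been closed for two time units, so it has an idle relay. Hence regular heads do not fail.

*Followers.* Proposition 2(b) gives $h\ge\varepsilon^8N/C$. A follower wakes up at least $\varepsilon^2K$ after its source if the source is a head. Otherwise $h$ wake-ups separate them, which take a time at least $\varepsilon^8K/C$. In both cases the gap exceeds $2\varepsilon^9K+1$. So a regular follower does not fail if its source is regular and does not fail.

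It follows that every chain containing a failed peer contains an irregular one. A chain has at most $2+N/h\le C\varepsilon^{-8}$ members, so $F=o(\Lambda)$.

A regular follower that does not fail has $D_p\le1+\varepsilon^9$. At least $N/C$ followers wake up before time $\log N+2K$, and all but $o(N)$ of them finish by $t_*$ without failing. Their sources are distinct donors. ∎

**Theorem 2.** *Assume (H) and $K\ge c\log N$ for some $c>0$. For every $\eta>0$ there are $\varepsilon>0$ and $B<\infty$, depending only on $\eta$, $\rho$ and $c$, with the following property. For all large $N$, under the policy $\Pi_\varepsilon$, with probability at least $1-\eta$,*
$$\frac1N\#\{p:D_p\le1+\eta\}\ge N^{-\rho/K}-\eta,$$
$$\overline D\le(1+\eta)\Big(1+\Xi\,\frac{\rho^2N}{K^3}\Big),\qquad D_{\max}\le(1+\eta)\,M\,\frac{\rho N}{K^2}+B.$$

*Proof.* The mean number of followers is $(1-\varepsilon^2)e^{-3\rho\varepsilon^2}N^{1-\rho/K}$. Propositions 2(b) and 6 give
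$$\frac1N\#\{p:D_p\le1+\varepsilon^9\}\ge N^{-\rho/K}-\delta-C\varepsilon^2. \tag{11}$$
By Proposition 2(a), every head or follower that does not fail satisfies
$$KD_p\le(1+\delta)K+C\log N. \tag{12}$$

Now let $p$ be a builder or a failed peer. There are at most $C\Lambda\log N+C\varepsilon^2N$ such peers. Let $r_p$ be the number of requests ahead of the request of $p$ at time $t_*$, with $r_p=0$ if it has none. We bound three periods.

- The time that $p$ spends active before $t_*$, or before failing, is at most $CK$.
- A request pending at $t_*$ is completed within a further time $(1+\delta)(r_p+1)+C\log N$.
- From its first request to its donor, $p$ needs a time at most $CK$. Indeed, by Proposition 6 each donor is assigned at most $C$ peers, hence at most $CK$ uploads, and it is never idle until $p$ has finished.

Therefore
$$KD_p\le(1+\delta)\,r_p+CK. \tag{13}$$

Let $Q_u$ be the number of newcomers at founder $u$ at time $t_1$. Then
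$$Q_u\le\max_pq_p+1\le C\Lambda,\qquad \sum_uQ_u\le A(\log N)\le C\Lambda\log N.$$
If the request of $p$ pending at $t_*$ was routed by R1, then $r_p\le q_p$, except at the seed, where $r_p\le q_p+s$. Any other request at a founder $u$ has $r_p\le Q_u+R_u$. A request at any other server has $r_p=0$. Propositions 3, 4 and 6 give
$$\max_pr_p\le(1+\delta)\Lambda M+C\varepsilon^3\Lambda+CK/\varepsilon. \tag{14}$$

The same case distinction gives
$$\sum_pr_p\le\sum_pq_p+sQ_\emptyset+\sum_uR_u(Q_u+R_u).$$
The terms involving the seed add up to at most
$$C(\varepsilon^3\Lambda+K)(\Lambda+K)\le C\varepsilon^3\Lambda^2+O(N+K^2).$$
The other founders contribute at most
$$\frac{CK}{\varepsilon}\sum_uQ_u+s\Big(\frac{CK}{\varepsilon}\Big)^2\le O(N\log N)+C\varepsilon NK.$$
Sum (12) and (13) over the peers concerned. By Proposition 3 and (1),
$$K\sum_pD_p\le(1+\delta)NK+(1+\delta)^3\Lambda^2\,\Xi+C\varepsilon\,(NK+\Lambda^2). \tag{15}$$

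On $\Omega$, both $M$ and $\Xi$ are at least $1/C$. Choose first $\delta$, and then $\varepsilon$, small enough in terms of $\eta$. The first claim follows from (11), the second from (15), and the third from (12), (13) and (14) with $B=C/\varepsilon$. ∎

Say that a quantity *can be kept bounded* if, for every $\eta>0$, there are a constant $B$ and policies under which it is at most $B$ with probability at least $1-\eta$ for all large $N$.

**Corollary 1 (Three thresholds).** *Assume (H).*

1. *The download time of a peer chosen uniformly at random can be kept bounded if and only if $K/\log N\to\infty$.*
2. *The average $\overline D$ can be kept bounded if and only if $\liminf K/N^{1/3}>0$.*
3. *The maximum $D_{\max}$ can be kept bounded if and only if $\liminf K/N^{1/2}>0$.*

*Proof.* Each condition implies $K\ge\log N$ for large $N$, so it is sufficient by Theorem 2. If a condition fails, apply Theorem 1 along a subsequence on which $K/\log N$ is bounded, $N/K^3\to\infty$, or $N/K^2\to\infty$, respectively. ∎

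## 5. Discussion

### 5.1 The Cost of Queueing

In the scheduling model of [7], any $K$ much larger than $\log N$ brings every completion time close to $1$. Here such a $K$ suffices for all but a vanishing fraction of the peers. The remaining ones have committed to the first few servers, and they dominate the average as long as $K=o(N^{1/3})$.

The constants have a simple description. Let $m_1\ge m_2\ge\cdots$ be the increments of the least concave majorant of the sequence $(T_j)$. Then $\Phi(x)=\sum_j(m_j-x)^+$, so
$$M=m_1,\qquad \Xi=\frac12\sum_jm_j^2 .$$
The optimal waiting costs are those of independent queues of initial lengths $\Lambda m_1,\Lambda m_2,\dots$. The urns of [10] have lengths $T_j-T_{j-1}$, and taking the concave majorant evens out their contents as far as is possible when peers cannot be sent to future servers.

### 5.2 A Common Order for the Chunks

The simplest extension of the model of [10] lets all peers take the chunks in the same order. This performs badly under any choice of servers, including the shortest queue.

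**Proposition 7.** *Assume (H), and suppose that every peer asks for the chunks in the order $1,\dots,K$. Then for every $\eta>0$, with high probability,*
$$\min_pD_p\ge(1-\eta)\,T_1\,\rho N/K.$$

*Proof.* Let $\beta_k$ be the first time at which chunk $k$ is delivered. Before $\beta_k$, only the seed holds this chunk. Let $G$ be the set of peers that wake up before $\beta_1$. We claim that every member of $G$ asks the seed for chunk $k$ before $\beta_k$.

This is clear for $k=1$. Suppose it holds for some $k<K$. No request for chunk $k+1$ is issued before $\beta_k$, and the first delivery of that chunk is made by the seed. By FIFO, all members of $G$ receive chunk $k$ before $\beta_{k+1}$. They must then ask the seed for chunk $k+1$, which proves the claim.

The seed thus completes at least $(K-1)|G|\ge(K-1)A(T_1)$ uploads before $\beta_K$. By Proposition 2(a), $\beta_K\ge(1-\eta/2)K\Lambda T_1$ with high probability. No peer has the file before $\beta_K$, while all peers are awake by time $2K\log N/\rho=o(K\Lambda)$ with high probability. ∎

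For example, with $K=\lfloor\sqrt N\rfloor$, a common order makes every download time at least of order $\sqrt N$. With the same number of chunks, Theorem 2 keeps all download times bounded and brings their average arbitrarily close to $1$.

## 6. Conclusion

For $c\log N\le K\le N/\log^3N$, Theorems 1 and 2 determine to first order the optimal average download time and the optimal fraction of peers served in bounded time. They determine the optimal maximum to first order when $K=o(\sqrt N)$, and up to a constant factor otherwise. We have not shown that the constant $B$ can be taken close to $1$. For $K=o(\log N)$ we have proved only the lower bounds.

The policy $\Pi_\varepsilon$ is centralized and uses the values of $N$ and $\rho$. It would be interesting to know whether a decentralized rule, such as a random choice of server combined with rarest-first selection of chunks, has the same three thresholds. The case of non-exponential transfer times is also open.
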